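# A Weak-to-Strong Principle and an Exact Convergence Test for Finite-Memory Iterations of Demicontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for common fixed points of finitely many demicontractive mappings in Hilbert space that store finitely many points and combine them affinely, with coefficients of any sign. The coefficient sequences are prescribed, range over a compact shift-invariant family, and never force a mapping to be evaluated twice at the same point. Suppose that such a method converges weakly, with residuals tending to zero, for all continuous demiclosed data and all initial points. We prove that it is then Fejér monotone in suitable uniformly equivalent norms. We also prove that a steepest descent step with $\lambda_n\to0$ and $\sum\lambda_n=\infty$ makes it converge strongly to the solution of any strongly monotone Lipschitz variational inequality over the common fixed points. For constant coefficients, the hypothesis is equivalent to two linear-algebraic conditions and one semidefinite condition. An inertial algorithm for mixed equilibrium and fixed point problems is obtained as an application.

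## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a closed convex set $X\subset H$, an equilibrium bifunction $\Theta$ and a function $\varphi$ on $X$, the mixed equilibrium problem asks for $x\in X$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in X.\tag{MEP}$$
Under standard assumptions its solution set $\Omega$ is the fixed point set of a firmly nonexpansive resolvent $S_r$. Selecting a point of $\Omega\cap\operatorname{Fix}(T)$ is therefore an instance of the following problem. Given demicontractive mappings $T_1,\dots,T_m$ with $F=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$ and a Lipschitz, $\delta$-strongly monotone mapping $A:H\to H$, find $x^*\in F$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in F.\tag{VI}$$

For $\varphi=0$, S. Takahashi and W. Takahashi [2] proved strong convergence of a viscosity method with nonexpansive $T$, assuming that the parameters have bounded variation. Ceng et al. [3] obtained weak convergence for strict pseudocontractions. Yao, Liou and Wu [1] asked whether such parameter conditions can be removed, whether the convergence can be made strong, and whether other methods of proof exist. For demiclosed demicontractive $T$ they showed that
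$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n\tag{YLW}$$
converges strongly when the $\alpha_n$ lie in a suitable interval and
$$\lambda_n\ge0,\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{1.1}$$
The step involving $A$ is Yamada's hybrid steepest descent [4], and the analysis is of the type developed by Maingé [5].

That proof starts from Fejér monotonicity: when $\lambda_n=0$, each step decreases the distance to every point of $F$. The general strong convergence principles of Bauschke and Combettes [6] and Hirstoaga [7] also assume this property. It is lost by methods with memory, such as
$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)y_n+\alpha Ty_n;\tag{IM}$$
see [8, 9]. Such methods are treated one at a time. Their strongly convergent versions usually suppress the inertia by requiring $\theta_n\|x_n-x_{n-1}\|=o(\lambda_n)$.

For constant coefficients, semidefinite programs can find quadratic Lyapunov functions of a given form [10, 11] or cycles of a given length [12]. These give sufficient conditions for convergence and for failure, respectively. The closest converse results known to us concern stability. Dahlquist [13] and Butcher [14] derived quadratic Lyapunov functions from the stability of constant-coefficient integration methods, and the lossless S-procedure [15] plays a similar role in control.

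**Questions**

1. Does a weak convergence theorem automatically give a strong one under (1.1) alone?
2. Can a method converge for all data without being Fejér monotone in some norms?
3. Can convergence be decided from the coefficients, boundary cases included?

We answer these questions for the finite-memory methods described in the abstract, where convergence includes the vanishing of the residuals. The answers are yes (Theorem 3.2), no (Theorem 3.3), and yes for constant coefficients (Theorem 3.4). The weak convergence theorem is used only through its statement. Coefficients chosen adaptively from the iterates are not covered. The general necessity statements refer to the whole demicontractive class, not to subclasses such as resolvents.

## 2. Preliminaries

For $k<1$, a mapping $T:H\to H$ with a fixed point is *$k$-demicontractive* if
$$2\langle x-Tx,x-p\rangle\ge(1-k)\|x-Tx\|^2,\qquad\forall x\in H,\ p\in\operatorname{Fix}(T).\tag{2.1}$$
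Its fixed point set is then closed and convex. We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Negative $k$ are allowed. In particular, a firmly nonexpansive mapping with a fixed point is demiclosed and $(-1)$-demicontractive.

Fix $k_1,\dots,k_m<1$. By *data* we mean demiclosed $k_i$-demicontractive mappings $T_i$ with $F\ne\emptyset$.

A *state* is an element $\xi\in H^d$, with norm $|\xi|^2=d^{-1}\sum_j\|\xi^j\|^2$. Real matrices act on states in the obvious way. We write $\mathbf 1=(1,\dots,1)^\top$ and call $x\mathbf 1$ a *diagonal* state. Consider
$$y_n=c_n^\top\xi_n,\qquad g_n=y_n-T_{i_n}y_n,\qquad\xi_{n+1}=M_n\xi_n-b_ng_n,\tag{2.2}$$
where $M_n\in\mathbb R^{d\times d}$, $b_n,c_n\in\mathbb R^d$, $M_n\mathbf 1=\mathbf 1$, $c_n^\top\mathbf 1=1$ and $1\le i_n\le m$.

**Definition 2.1.** A *method* is a nonempty set $\mathcal P$ of sequences $\omega=(M_n,b_n,c_n,i_n)_{n\ge0}$ that is uniformly bounded, closed under termwise limits, and closed under deletion of the first term.

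(i) It is *nonrepeating* if, for every $\omega\in\mathcal P$ and all $n<n'$ with $i_n=i_{n'}$, the points $y_n$ and $y_{n'}$ are different linear forms in the indeterminates $\xi_0,g_0,g_1,\dots$.

(ii) It is *convergent* if, for every $\omega\in\mathcal P$, all continuous data on $\ell^2$ and every $\xi_0$, we have $g_n\to0$ and $\xi_n\rightharpoonup p\mathbf 1$ for some $p\in F$.

This definition accommodates parameters varying in compact intervals, inertial terms, bounded delays and almost cyclic controls. An iteration with several evaluations is split into several steps.

A *run* of $\omega$ from time $s$ is a sequence $(\xi_n,g_n)_{n\ge s}$, in any Hilbert space, such that
$$\xi_{n+1}=M_n\xi_n-b_ng_n,\qquad q_n:=2\langle g_n,y_n\rangle-(1-k_{i_n})\|g_n\|^2\ge0,\tag{2.3}$$
where $y_n=c_n^\top\xi_n$. If $\xi_n$ is generated by (2.2) and $p\in F$, then $(\xi_n-p\mathbf 1,g_n)$ is a run. A run may always be continued by *idling*, that is, with $g_n=0$.

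Replacing $I-T_i$ by $(1-k_i)(I-T_i)$ and rescaling $b_n$ reduces everything to $k_i=0$. We make this reduction in all proofs up to that of Theorem 3.3. Then $q_n\ge0$ means $\|y_n-g_n\|\le\|y_n\|$, so $|\xi_{n+1}|\le C|\xi_n|$. Three facts will be used repeatedly.

- An orthogonal direct sum of runs with square-summable initial states is a run.
- Every run satisfies $y_n-g_n=\Delta_ny_n$ for linear operators with $\|\Delta_n\|\le1$, which we call its *contractions*. Any sequence of contractions generates a run from each initial state, depending linearly on that state.
- If the coefficients and all inner products of a sequence of runs converge, the limits belong to a run. Indeed, a positive semidefinite kernel is a Gram kernel.

We consider the following conditions, each required for every $\omega\in\mathcal P$.

**(C1)** The maps induced by $M_n\cdots M_0$ on $\mathbb R^d/\mathbb R\mathbf 1$ tend to zero.

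**(C2)** Each index $1,\dots,m$ occurs in $(i_n)$.

**(C3)** Every run satisfies $g_n\to0$.

Below, $C$ denotes constants that may depend on $\omega$, and $\rho\in(0,1)$.

**Lemma 2.2.** (a) *Let the matrix $N_n$ be a fixed continuous function of the $n$th term of $\omega$. If $N_n\cdots N_0\to0$ for all $\omega\in\mathcal P$, then $\|N_{t-1}\cdots N_s\|\le C\rho^{t-s}$.*

(b) *Under (C2), every index occurs with bounded gaps.*

(c) *Under (C1), there are bounded vectors $\pi_s$ with $\pi_s^\top\mathbf 1=1$, $\pi_{s+1}^\top M_s=\pi_s^\top$ and*
$$\|M_{t-1}\cdots M_s-\mathbf 1\pi_s^\top\|\le C\rho^{t-s}.\tag{2.4}$$

*Proof.* The open sets $\{\omega:\|N_n\cdots N_0\|<1/2\}$ cover the compact set $\mathcal P$, so finitely many do. By shift invariance, each product splits into blocks of bounded length and norm below $1/2$, followed by a remainder of bounded length. This proves (a), and the same covering argument proves (b).

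For (c), apply (a) on the quotient. Since $(M_t-I)\mathbf 1=0$, consecutive products differ by $O(\rho^{t-s})$, and their limit has range $\mathbb R\mathbf 1$. ∎

We call $\bar\xi_n=\pi_n^\top\xi_n$ the *centre*. Along a run, $\bar\xi_{n+1}=\bar\xi_n-(\pi_{n+1}^\top b_n)g_n$, and (2.4) gives
$$|\xi_t-\bar\xi_t\mathbf 1|\le C\rho^{t-s}|\xi_s|+C\sum_{s\le n<t}\rho^{t-n}\|g_n\|.\tag{2.5}$$

The next lemma constructs extremal norms in the manner of Rota and Strang [16].

**Lemma 2.3.** *Assume (C1) and fix $\omega$. Let (B) be the statement that $\|y_t\|$ is bounded uniformly over $t$ and over all runs starting at time $0$ from a unit diagonal state.*

(a) *If (B) fails, there is a run with $g_n\not\to0$ that is a countable direct sum of runs, each eventually satisfying $g_n=y_n$. In particular, (C3) implies (B).*

(b) *If (B) holds, there is $K\ge1$ such that every run satisfies*
$$|\xi_t|\le K|\xi_s|,\qquad t\ge s.\tag{2.6}$$
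*Moreover, define*
$$V_n(\xi)=\sup\max\{\|\bar\xi_t\|,\ |\xi_t|/(2K)\},$$
*the supremum being over $t\ge n$ and all runs in $H\oplus\ell^2$ with $\xi_n=\xi$. Then $V_n$ is a norm depending only on the Gram matrix of $\xi$, the sequence $V_n(\xi_n)$ is nonincreasing along runs, and*
$$|\xi|/(2K)\le V_n(\xi)\le C|\xi|,\qquad V_n(x\mathbf 1)=\Gamma_n\|x\|,\qquad\Gamma_n\downarrow1.\tag{2.7}$$

*Proof.* (a) Choose runs from unit diagonal states with $\|y_{t_j}\|\ge2^j$. Necessarily $t_j\to\infty$. In the $j$th run put $g_n=y_n$ for $n\ge t_j$. The direct sum with weights $2^{-j}$ has $\|g_{t_j}\|\ge1$.

(b) By (B), the inequality $\|g_t\|\le2\|y_t\|$ and (2.5), runs from unit diagonal states satisfy $|\xi_t|\le\Gamma$ for some $\Gamma$. By idling, this holds for every starting time.

Let $K_N<\infty$ be the best constant in (2.6) for $s\le t\le N$. Fix $\ell$ such that the right side of (2.4) is at most $1/2$ when $t-s=\ell$. For a run with $|\xi_s|=1$, write
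$$\xi_{s+\ell}=\bar\xi_s\mathbf 1+e+f,\qquad|e|\le1/2,$$
where $f$ is the state produced from zero by the inputs $g_s,\dots,g_{s+\ell-1}$.

Take a new unit vector $u$ orthogonal to the space of the run. Starting from $u\mathbf 1$ at time $s$, apply the inputs $\varepsilon(u+g_n)$ for $\ell$ steps. Then $q_n=2\varepsilon+O(\varepsilon^2)$, so this is a run for some $\varepsilon>0$ depending only on $\ell$ and the coefficient bounds. Its last state has $\varepsilon f$ as an orthogonal summand. Hence every run from $f$ at time $s+\ell$ is bounded by $\Gamma/\varepsilon$.

Applying the contractions of the original run to the three terms separately gives
$$K_N\le\max\{C^\ell,\ C\Gamma+K_N/2+\Gamma/\varepsilon\}.$$
This proves (2.6).

The function $V_n$ is a supremum of seminorms indexed by times and sequences of contractions. All the remaining assertions follow from its definition, except that the limit $\Gamma_\infty\ge1$ of $\Gamma_n$ equals $1$. Take a run from a unit diagonal state at time $n$ and let it idle after time $t$. Its states tend to $\bar\xi_t\mathbf 1$, so $\Gamma_n\ge\Gamma_\infty\|\bar\xi_t\|$. Taking the supremum gives $\Gamma_n\ge\Gamma_\infty\Gamma_n$. ∎

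Parts (a) and (b) of the following lemma are a form of the strong nonexpansiveness of Bruck and Reich [17]. Part (c) controls the norms to first order near the diagonal.

**Lemma 2.4.** *Assume (C1) and (C3), and fix $\omega$. For every $\varepsilon>0$ there are $\eta>0$ and integers $\ell,n_0$ with the following properties.*

(a) *If a run starts at a time $s\ge n_0$ within $\eta$ of a unit diagonal state, and $V_{n+1}(\xi_{n+1})\ge1-\eta$ for some $n\ge s$, then $\|g_n\|\le\varepsilon$.*

(b) *If $n-\ell\ge n_0$ and a run satisfies $V_{n+1}(\xi_{n+1})\ge(1-\eta)V_{n-\ell}(\xi_{n-\ell})$, then $\|g_n\|\le\varepsilon V_{n-\ell}(\xi_{n-\ell})$.*

(c) *If $n\ge n_0$, $x=\pi_n^\top\xi$ and $|\xi-x\mathbf 1|\le\eta\|x\|$, then*
$$V_n(\xi)\le\Gamma_n\|x\|+\varepsilon|\xi-x\mathbf 1|.$$

*Proof.* The three parts may be proved separately.

(a) Suppose that this fails, and take $\eta_j>0$ with small sum. Inductively choose counterexamples with tolerance $\eta_j$, starting near $u_j\mathbf 1$ at times $s_j$, with $\Gamma_{s_j}\le1+\eta_j$ and $\|g_{n_j}\|>\varepsilon$.

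Every continuation of the $j$th run has $|\xi_t|/(2K)\le(1+\eta_j)/2$. By the definition of $V_{n_j+1}$, some continuation from time $n_j+1$ therefore reaches a centre of norm at least $1-2\eta_j$. That norm is at most $1+C\eta_j$. After idling, at some time $t_j$ the state is within $C\eta_j$ of a unit diagonal state. Choose $s_{j+1}>t_j$, and place the runs isometrically in one space so that this diagonal state is $u_{j+1}\mathbf 1$.

Join the pieces by constant diagonal states, using $\Delta_n=I$ in the gaps. The resulting sequence satisfies the linear recursion up to errors of total size $C\sum\eta_j$. By (2.6), the exact run from $u_1\mathbf 1$ with the same contractions stays within $CK\sum\eta_j$ of it. If the sum is small enough, this run has $\|g_{n_j}\|\ge\varepsilon/2$ for all $j$, contrary to (C3).

(b) Given $\eta'>0$, there is $\ell$ such that every run with initial norm at most $2K$ comes within $\eta'$ of the diagonal in at most $\ell$ steps. Otherwise we could pass to a limit of shifted coefficients and inner products. This would give a run of some element of $\mathcal P$ that stays away from the diagonal, contrary to (C3) and (2.5).

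Normalize $V_{n-\ell}(\xi_{n-\ell})=1$ and choose $s\in[n-\ell,n]$ with $\xi_s$ within $\eta'$ of the diagonal. Since $1-\eta\le V_s(\xi_s)\le1$, (2.7) shows that $\xi_s$ is as close as we wish to a unit diagonal state when $\eta,\eta'$ are small and $n_0$ is large. Now apply (a).

(c) Normalize $\|x\|=1$, put $e=\xi-x\mathbf 1$, and fix a large integer $l$. For $\eta<1$, the number $V_n(\xi)$ is the supremum of $\|\bar\xi_t\|$. By idling, it suffices to consider runs and times with $t\ge n+l$ and $\|\bar\xi_t\|\ge1$. By (a), such runs have $\|g_j\|\le\gamma$ for $n\le j<n+l$, where $\gamma$ can be made arbitrarily small by the choice of $\eta$ and $n_0$.

Start instead from $x\mathbf 1$ and use the inputs $g_j'=g_j+\kappa x$, where $\kappa\ge0$. Then $\|y_j'-y_j\|\le C_l(|e|+\kappa)$ and
$$q_j'=q_j+2\langle g_j,y_j'-y_j\rangle+\kappa\big(2\langle x,y_j'-g_j\rangle-\kappa\big).$$
Take $\kappa=2C_l\gamma|e|$. For small $\gamma$ and $\eta$ the last bracket is at least $3/2$, so $q_j'\ge\kappa(1/2-2C_l\gamma)\ge0$. Thus the new sequence is a run for $l$ steps. Since $\pi_n^\top e=0$, (2.4) yields
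$$\|\bar\xi_t\|\le V_{n+l}(\xi_{n+l})\le\Gamma_n+C|\xi_{n+l}-\xi_{n+l}'|\le\Gamma_n+(C\rho^l+C_l'\gamma)|e|.$$
Choose first $l$ and then $\gamma$. ∎

Finally, we turn runs into orbits of fixed continuous mappings. Call a run *evanescent* if every weakly convergent subsequence of $(y_n)$ has limit $0$. Direct sums of evanescent runs are evanescent.

**Lemma 2.5.** *A convergent nonrepeating method satisfies (C1) and (C2), the products of $N_n=M_n-b_nc_n^\top$ decay exponentially, and every evanescent run satisfies $g_n\to0$.*

*Proof.* Taking all $T_i=I$ gives (C1). If an index $i$ were missing, we could take $T_i=0$, take all other mappings to be $I$, and start from a nonzero diagonal state. This proves (C2). Taking all $T_i=0$ gives $\xi_{n+1}=N_n\xi_n$, and Lemma 2.2(a) applies.

Let $n<n'$ and $i_n=i_{n'}$. Scalar initial states near $\mathbf 1$, with small positive inputs $g_0,\dots,g_{n'}$, form an open set of finite runs. Since the method is nonrepeating, one of them has $y_n\ne y_{n'}$. Continue it with $g_t=y_t$, so that it tends to zero.

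Add small multiples of all these runs to a given evanescent run as orthogonal summands. We obtain an evanescent run in $\ell^2$ with all $y_n,g_n\ne0$, in which the points $y_n$ belonging to the same index are distinct. These points have no nonzero accumulation point.

Choose radii $0<r_n\le\|y_n\|/2$ with $r_n\to0$ such that the closed balls $B(y_n,r_n)$ belonging to the same index are disjoint. Define
$$T_iy=\Big(1-\frac{\|y-y_n\|}{r_n}\Big)\Delta_ny\qquad\text{if }y\in B(y_n,r_n),\ i_n=i,$$
and $T_iy=0$ elsewhere. Then $\|T_iy\|\le\|y\|$ and $\operatorname{Fix}(T_i)=\{0\}$. The balls are locally finite away from $0$, so $T_i$ is continuous.

To check demiclosedness, let $z_j\rightharpoonup z$ and $z_j-T_iz_j\to0$. After passing to a subsequence, there are three possibilities.

- All $z_j$ lie outside the balls. Then $z_j\to0$.
- They lie in distinct balls. Then $z=0$ by evanescence.
- They lie in one ball $B(y_n,r_n)$. Then $\|z_j\|\,\|z_j-y_n\|/r_n\le\|z_j-T_iz_j\|$, so $z_j\to y_n$ and $g_n=0$, which is impossible.

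Thus the enlarged run is an orbit of (2.2) for continuous data. Its residuals tend to zero, and so do those of the original summand. ∎

## 3. Main Results

We attach a steepest descent step to an arbitrary method.

**Algorithm 3.1.** Let $\omega\in\mathcal P$, let $(a_n)$ be a bounded sequence in $\mathbb R^d$, and choose $\xi_0\in H^d$. Compute
$$\begin{aligned}y_n&=c_n^\top\xi_n,\\ \xi_n^+&=M_n\xi_n-b_n(y_n-T_{i_n}y_n),\\ \xi_{n+1}&=\xi_n^+-\lambda_na_nAz_n,\end{aligned}\tag{3.1}$$
where $z_n$ is the first entry of $\xi_n^+$.

**Theorem 3.2.** *A nonrepeating method is convergent if and only if it satisfies (C1)–(C3). For any method satisfying (C1)–(C3), the following hold in every Hilbert space, for all data (continuous or not), all $\omega\in\mathcal P$ and all initial states.*

(i) *The iteration (2.2) satisfies $g_n\to0$ and $\xi_n\rightharpoonup p\mathbf 1$ for some $p\in F$.*

(ii) *Let $A$ be Lipschitz and $\delta$-strongly monotone, assume (1.1), and suppose that*
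$$\mu:=\inf_n\pi_{n+1}^\top a_n>0,\tag{3.2}$$
*which is automatic for $a_n=\mathbf 1$. Then Algorithm 3.1 converges strongly to $x^*\mathbf 1$, where $x^*$ is the unique solution of (VI).*

*Proof.* **Step 1: a convergent nonrepeating method satisfies (C3).** By Lemma 2.5, a run that eventually has $g_n=y_n$ tends to zero. The run in Lemma 2.3(a) would therefore be evanescent, and so cannot exist. Hence (B) and (2.6) hold.

Take any run $(\xi_n,g_n)$ with $|\xi_0|\le1$ and contractions $\Delta_n$, in a separable space $H_0$. We make it evanescent by a slow rotation, a device familiar from [18]. Given $\varepsilon>0$, choose unit vectors $u_n\rightharpoonup0$ in $\ell^2$ with
$$\sum_n\|u_{n+1}-u_n\|^2\le\varepsilon.$$
For example, move from each basis vector to the next along a quarter circle in sufficiently many equal steps.

In $\ell^2\otimes H_0$, let $(\xi_n',g_n')$ be the run from $u_0\otimes\xi_0$ with contractions $(u_nu_n^*)\otimes\Delta_n$. It is bounded by $K$, and $\xi_{n+1}'=N_n\xi_n'+b_n(y_n'-g_n')$. Therefore
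$$\xi_{n+1}'=\sum_{t\le n}u_t\otimes f_{n,t},\qquad|f_{n,t}|\le C\rho^{n-t},$$
with $C$ independent of $\varepsilon$. This run is weakly null, so $g_n'\to0$ by Lemma 2.5.

Put $\zeta_n=(u_n^*\otimes I)\xi_n'$. Then $\zeta_0=\xi_0$ and
$$\zeta_{n+1}=N_n\zeta_n+b_n\Delta_nc_n^\top\zeta_n+e_n,\qquad e_n=\sum_{t\le n}\langle u_{n+1}-u_n,u_t\rangle f_{n,t}.$$
Since $\langle u,v\rangle=1-\|u-v\|^2/2$ for unit vectors,
$$|\langle u_{n+1}-u_n,u_t\rangle|\le(n+1-t)\sum_{j=t}^n\|u_{j+1}-u_j\|^2.$$
It follows that $\sum|e_n|\le C\varepsilon$, and (2.6) gives $|\zeta_n-\xi_n|\le C\varepsilon$. Thus $g_n$ is within $C\varepsilon$ of $(u_n^*\otimes I)g_n'$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (C3).

From now on assume (C1)–(C3).

**Step 2: weak convergence.** For $p\in F$, the sequence $(\xi_n-p\mathbf 1,g_n)$ from (2.2) is a run. It is bounded, $g_n\to0$, $|\xi_n-\bar\xi_n\mathbf 1|\to0$ and $\bar\xi_{n+1}-\bar\xi_n\to0$. By Lemma 2.2(b) and demiclosedness, all weak cluster points of $(\bar\xi_n)$ lie in $F$.

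Since $V_n(\xi_n-p\mathbf 1)$ converges, so does $\|\bar\xi_n-p\|$, by (2.7). Opial's lemma gives (i). This also completes the proof of the equivalence.

**Step 3: the effect of the descent step.** Consider (3.1), and translate so that $x^*=0$. Then $\xi_n\mapsto\xi_n^+$ is a step of a run. Put $v_n=V_n(\xi_n)$ and write $V_{n+1}(\xi_n^+)=(1-\psi_n)v_n$ with $0\le\psi_n\le1$. We have
$$v_{n+1}=(1-\psi_n)v_n+\lambda_n\sigma_n,\qquad|\sigma_n|\le C(1+v_n).\tag{3.3}$$
Fix $\varepsilon>0$. Call $n$ *bad* if $v_n\ge\varepsilon$, $\lambda_n>0$ and $\sigma_n>-\tfrac12\mu\delta v_n$. We claim that there are $\ell$ and $\eta>0$ such that
$$\sum_{|t-n|\le\ell}\psi_t\ge\eta\qquad\text{for all sufficiently large bad }n.\tag{3.4}$$

Otherwise there is a sequence of bad indices $n\to\infty$ along which $\psi_{n+t}\to0$ for every fixed integer $t$. All limits in this step are taken along that sequence.

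By (3.3), $v_{n+t}/v_n\to1$. On every fixed window around $n$, the iterates differ by $o(v_n)$ from the run with the same initial state and contractions. Lemma 2.4(b) therefore gives $g_{n+t}=o(v_n)$ for every $t$. Applying (2.5) on arbitrarily long windows, and then (2.7), we obtain
$$y_{n+t}=z_n+o(v_n),\qquad\xi_n^+=z_n\mathbf 1+o(v_n),\qquad\|z_n\|/v_n\to1.\tag{3.5}$$

Put $u=z_n/\|z_n\|$, $\zeta=\xi_n^+/\|z_n\|$ and $h=-a_nAz_n/\|z_n\|$. The states $h$ are bounded. Given $\varepsilon'>0$, convexity and Lemma 2.4(c) show that, for every sufficiently small fixed $\beta>0$,
$$\begin{aligned}\frac{\sigma_n}{\|z_n\|}&=\frac{V_{n+1}(\zeta+\lambda_nh)-V_{n+1}(\zeta)}{\lambda_n}\\&\le\frac{V_{n+1}(u\mathbf 1+\beta h)-1}{\beta}+o(1)\\&\le\frac{\|u+\beta\pi_{n+1}^\top h\|-1}{\beta}+C\varepsilon'+o(1).\end{aligned}$$
Letting $\beta,\varepsilon'\to0$ and using strong monotonicity gives
$$\frac{\sigma_n}{\|z_n\|}\le-\pi_{n+1}^\top a_n\Big(\delta+\frac{\langle A0,z_n\rangle}{\|z_n\|^2}\Big)+o(1).\tag{3.6}$$

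*Case 1.* A subsequence has $\|z_n\|\to\infty$. Then the last quotient in (3.6) tends to zero along it.

*Case 2.* The $z_n$ are bounded. Pass to a subsequence with $z_n\rightharpoonup z$. By (3.5), Lemma 2.2(b) and demiclosedness, $z\in F$. Hence $\langle A0,z\rangle\ge0$, and the last quotient has nonnegative lower limit.

In both cases $\limsup\sigma_n/v_n\le-\mu\delta$ along a subsequence of bad indices. This contradiction proves (3.4).

**Step 4: strong convergence.** Suppose that $s$ is large and $v_n\ge\varepsilon$ for $s\le n<t$. For these $n$,
$$v_{n+1}\le v_n\exp\big(-\psi_n-\tfrac12\mu\delta\lambda_n+C_\varepsilon\lambda_n1_{\{n\text{ bad}\}}\big).$$
By (3.4), the number of bad indices in $[s,t)$ is at most
$$2\ell+(2\ell+1)\eta^{-1}\sum_{s\le n<t}\psi_n.$$
Since $\lambda_n\to0$, multiplication gives, for large $s$,
$$v_t\le2v_s\exp\Big(-\tfrac12\mu\delta\sum_{s\le n<t}\lambda_n\Big).$$
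Hence $v_n<\varepsilon$ infinitely often. Moreover, for large $s$, (3.3) shows that $v_{s-1}<\varepsilon$ implies $v_s\le2\varepsilon$. Therefore $\limsup v_n\le4\varepsilon$. As $\varepsilon$ is arbitrary, (2.7) gives $\xi_n\to0$. ∎

The next theorem answers Question 2. It also shows that adding up instances of (2.1) with suitable weights always yields an a priori bound.

**Theorem 3.3.** *Let $\mathcal P$ be convergent and nonrepeating, and let $\omega\in\mathcal P$. There are norms $V_n$ satisfying (2.7), independent of the data, such that every orbit of (2.2) satisfies*
$$V_{n+1}(\xi_{n+1}-p\mathbf 1)\le V_n(\xi_n-p\mathbf 1),\qquad\forall p\in F.$$
*There is also a bounded sequence $\tau_n\ge0$ such that, for $\xi_0=x\mathbf 1$ and arbitrary inputs $g_n$ in the linear recursion of (2.3),*
$$\|\bar\xi_N\|^2+\sum_{n<N}\tau_nq_n\le\Gamma_0^2\|x\|^2,\qquad\forall N.\tag{3.7}$$

*Proof.* The first assertion follows from Theorem 3.2 and Lemma 2.3.

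Fix $N$, and maximize $\|\bar\xi_N\|^2$ subject to $\|x\|=1$ and $q_n\ge0$ for $n<N$. This is a convex program in the Gram matrix of $x,g_0,\dots,g_{N-1}$, with value at most $\Gamma_0^2$. Small positive scalar inputs make all $q_n>0$. By Slater's theorem there are multipliers $\tau_n^{(N)}\ge0$ for which (3.7) holds at this $N$. Testing with the single nonzero input $g_n=x$ gives $\tau_n^{(N)}\le\Gamma_0^2$.

Take a termwise convergent subsequence of these multipliers. For inputs that vanish from time $N$ on, the centre stays at $\bar\xi_N$ and all later $q_n$ vanish. Hence the limit satisfies (3.7) for every $N$. ∎

We turn to constant coefficients, with $J$ evaluations per iteration:
$$y_n=E\xi_n-Dg_n,\qquad g_n^j=y_n^j-T_{i(j)}y_n^j\quad(1\le j\le J),\qquad\xi_{n+1}=M\xi_n-Bg_n.\tag{3.8}$$
Here $D$ is strictly lower triangular, $M\mathbf 1=\mathbf 1$, $E\mathbf 1=\mathbf 1$, and every mapping is used at least once.

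To put (3.8) in the form (2.2), store $J$ additional points. Load $(M\xi_n,E\xi_n)$, and after the $j$th evaluation subtract $g_n^j$ times the $j$th columns of $B$ and $D$. The shifts of the resulting periodic coefficient sequence form a method.

Let $Q_j$ be the symmetric matrix of the quadratic form
$$q^j(\xi,g)=2g^j(E\xi-Dg)^j-(1-k_{i(j)})(g^j)^2$$
on $\mathbb R^{d+J}$. Quadratic forms are extended to Hilbert-valued arguments by inner products.

**Theorem 3.4.** *A nonrepeating iteration (3.8) is convergent if and only if the following three conditions hold.*

(i) *$M^n\to\mathbf 1\pi^\top$ for some $\pi\in\mathbb R^d$.*

(ii) *All entries of $\tau=B^\top\pi$ are positive.*

(iii) *Every positive semidefinite matrix $Z$ of order $d+J$ satisfying*
$$[M,-B]\,Z\,[M,-B]^\top=[I,0]\,Z\,[I,0]^\top,\qquad\operatorname{tr}(Q_jZ)\ge0\quad(1\le j\le J)\tag{3.9}$$
*has zero lower right $J\times J$ block.*

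*In particular, convergence is decidable when the coefficients and the $k_i$ are rational.*

*Proof.* Condition (C1) is (i), and (C2) is assumed. By Theorem 3.2, it suffices to show that, under (i), condition (C3) is equivalent to (ii) and (iii).

**Step 1: necessity.** Suppose $\tau_j\le0$. Start from the scalar state $\mathbf 1$ and take $g_n^j=\varepsilon>0$ for all $n$, with all other inputs zero. The centre is at least $1$, so $y_n^j\ge1-C\varepsilon$ by (2.5). For small $\varepsilon$ this is a run violating (C3).

A matrix $Z$ as in (3.9) is the Gram matrix of some $(\xi,g)$ in a finite-dimensional space. The equality in (3.9) gives an orthogonal operator $U$ with $M\xi-Bg=U\xi$. Then $(U^n\xi,U^ng)$ is a run, and (C3) forces $g=0$.

Now assume (i)–(iii).

**Step 2: a quadratic Fejér inequality.** For a finitely supported scalar input $g$ and $\xi_0=x\mathbf 1$, put
$$\Lambda(g)=\bar\xi_\infty^{\,2}-x^2+\sum_{n,j}\tau_jq^j(\xi_n,g_n).$$
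Since $\bar\xi_\infty=x-\sum_n\tau^\top g_n$, this quantity does not depend on $x$. We claim that $\Lambda\le0$. This is the counterpart of algebraic stability in [14].

Suppose $\Lambda(g)>0$, and follow $g$ by a long pause and then by $-g$. As the pause grows, the value of $\Lambda$ tends to $2\Lambda(g)$. We may therefore assume $x=\bar\xi_\infty=0$. The series
$$Z_1=\sum_n(\xi_n,g_n)(\xi_n,g_n)^\top$$
then converges, satisfies the equality in (3.9), and has a nonzero lower right block. The numbers $w_j=\operatorname{tr}(Q_jZ_1)$ satisfy $\tau^\top w>0$.

By (ii), there is $r\in\mathbb R^J$ with $\tau^\top r=0$ and $w_j+2r_j>0$ for all $j$. By (i), the range of $I-M$ is $\pi^\perp$, so $e=Me-Br$ has a solution $e$. For $R>0$, the rank-one Gram matrix of
$$(R\mathbf 1+e/R,\ r/R)$$
satisfies the equality in (3.9), and its values of $q^j$ are $2r_j+O(R^{-2})$. For large $R$, adding it to $Z_1$ contradicts (iii).

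Summing over coordinates, we conclude that every run from $x\mathbf 1$ satisfies
$$\|\bar\xi_N\|^2+\sum_{n<N}\sum_j\tau_jq^j(\xi_n,g_n)\le\|x\|^2.\tag{3.10}$$

**Step 3: two-sided runs.** Consider a bounded run indexed by $\mathbb Z$, and let $Z_n$ be the Gram matrix of $(\xi_n,g_n)$. In either time direction, all cluster points of the Cesàro means of $Z_n$ satisfy (3.9). So the means of $\|g_n\|^2$ tend to zero. By (2.5), the states approach the diagonal along a subsequence in each direction.

We claim that *if the Gram matrices of $\xi_n$ have a common cluster value at $-\infty$ and at $+\infty$, then $g\equiv0$.* The proof is a step of facial reduction [19].

Let $Y\subset\mathbb R^{d+J}$ be the sum of the ranges of the $Z_n$. If a positive semidefinite solution of (3.9) has range $Y$, the claim follows from (iii). Otherwise the polyhedral cone (3.9) misses the relative interior of the cone of positive semidefinite matrices with range in $Y$. The two cones can then be separated by a hyperplane that does not contain the latter [20, Theorem 20.2]. By Farkas' lemma, there are a quadratic form $P$ and numbers $\beta_j\ge0$ such that
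$$P(\xi)-P(M\xi-Bg)-\sum_j\beta_jq^j(\xi,g)\tag{3.11}$$
is nonnegative on $Y$ and not identically zero there.

Thus $P(\xi_n)$ is nonincreasing. It has a common cluster value at both ends, so it is constant. The form (3.11) therefore vanishes on the range of every $Z_n$. Being semidefinite on $Y$, it vanishes on $Y$, a contradiction.

**Step 4: verification of (C3).** We first show that runs from unit diagonal states are uniformly bounded. If not, take such runs, eventually idle, with $\sup_n|\xi_n|\to\infty$. Extend them constantly to negative times, divide by the suprema, and shift time so that $|\xi_0|\ge1/2$. By (3.10), a limit is a bounded two-sided run with centre identically zero. Step 3 shows that zero is a cluster value at both ends and that $g\equiv0$. Then (2.5) gives $\xi\equiv0$, a contradiction.

So (B) holds, and with it (2.6). Let $W(\xi)$ be the supremum of $\|\bar\xi_n\|$ over all $n$ and all runs from $\xi$. This is a bounded seminorm, and hence a continuous function of the Gram matrix. It is nonincreasing along runs, and $W(x\mathbf 1)=\|x\|$ by (3.10).

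For any run, let $v=\lim W(\xi_n)$. Every limit of its shifts by $n\to\infty$ is a bounded two-sided run on which $W\equiv v$. By Step 3, its state Gram matrices cluster at $v^2\mathbf 1\mathbf 1^\top$ at both ends, so its inputs vanish. Hence $g_n\to0$.

Finally, (i) says that $1$ is a simple eigenvalue of $M$ and that all other eigenvalues lie in the open unit disc. Thus (i)–(iii) are first-order statements over the reals, and Tarski's decision procedure applies. ∎

**Remark 3.5.** The algorithm (YLW) is the case $d=1$ of Algorithm 3.1, with the descent step used at every other evaluation. The nonrepetition hypothesis cannot be dropped from the equivalence in Theorem 3.2. Adding to a Mann step a large multiple of the difference of two evaluations at the same point changes no orbit, but creates unbounded runs.

We finish with two consequences. Weak convergence of (IM) under the strict form of (3.12) is known; see [8, 9]. The results above also give the endpoint, necessity, and strong convergence with constant inertia.

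**Corollary 3.6.** *Let $k<1$, $0<\theta<1$ and $\alpha>0$. The iteration (IM) converges weakly to a fixed point, for every demiclosed $k$-demicontractive mapping on a Hilbert space and all starting points, if and only if*
$$\alpha\le(1-k)\frac{(1-\theta)^2}{1-\theta+2\theta^2}.\tag{3.12}$$
*In that case, for Lipschitz strongly monotone $A$ and under (1.1), the iteration*
$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(I-\lambda_nA)\big((1-\alpha)y_n+\alpha Ty_n\big)$$
*converges strongly to the solution of (VI) over $\operatorname{Fix}(T)$.*

*Proof.* Use the state $(x_n,x_{n-1})$. The eigenvalues of $M$ are $1$ and $\theta$, and
$$\pi=(1,-\theta)^\top/(1-\theta),\qquad\tau=\alpha/(1-\theta)>0.$$
The method is nonrepeating because $y_{n+1}$ depends on $g_n$ with coefficient $-\alpha(1+\theta)$. The vector $a_n=(1,0)^\top$ satisfies (3.2).

To check Theorem 3.4(iii), write $M\xi-Bg=U\xi$ as in its proof, and decompose along the complex eigenspaces of $U$. The component of $g$ at the eigenvalue $1$ vanishes because $\tau\ne0$. At an eigenvalue $z\ne1$,
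$$y_z=-G(z)g_z,\qquad G(z)=\frac{\alpha p}{1-p},\qquad p=(1+\theta)z^{-1}-\theta z^{-2}.$$
Therefore
$$q^1(\xi,g)=-\sum_{z\ne1}\big(2\operatorname{Re}G(z)+1-k\big)\|g_z\|^2.$$
With $a=\alpha/(1-k)$ and $s=1-\operatorname{Re}z\in(0,2]$, direct calculation gives
$$\frac{|1-p|^2}{1-k}\big(2\operatorname{Re}G(z)+1-k\big)=2s\big[(1-\theta)^2-a(1-\theta+2\theta^2)+2(1-a)\theta s\big].$$
Under (3.12) we have $a<1$, and this expression is positive. Hence $g=0$, and Theorems 3.4 and 3.2 apply.

If (3.12) fails, the expression is negative for some $z\neq1$ on the unit circle. Multiplication by $1+1/G(z)$ is then a $k$-demicontractive linear mapping of the plane, for which (IM) has the nonconvergent orbit $x_n=z^n$. ∎

For resolvents, where $k=-1$ and $\alpha=1$, condition (3.12) reads $\theta\le1/3$.

**Corollary 3.7.** *Suppose, as in [1], that $S_r:H\to H$ is firmly nonexpansive with $\operatorname{Fix}(S_r)=\Omega$. Let $T$ be demiclosed and $k$-demicontractive with $\Omega\cap\operatorname{Fix}(T)\ne\emptyset$, and let $A$ be Lipschitz and strongly monotone. Assume (1.1), $0<\alpha<1-k$, $0<\theta<1$ and*
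$$\theta(1+\theta)\le\Big(1-\frac{\alpha}{1-k}\Big)(1-\theta)^2.$$
*Then the sequence defined by*
$$z_n=S_r\big(x_n+\theta(x_n-x_{n-1})\big),\qquad x_{n+1}=(I-\lambda_nA)\big((1-\alpha)z_n+\alpha Tz_n\big)$$
*converges strongly to the solution of (VI) over $\Omega\cap\operatorname{Fix}(T)$.*

*Proof.* Put $\widetilde T=((1-\alpha)I+\alpha T)S_r$ and $\nu=1-\alpha/(1-k)$. For $p\in\Omega\cap\operatorname{Fix}(T)$, (2.1) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\|\widetilde Tx-p\|^2&\le\|x-p\|^2-\|x-S_rx\|^2-\frac{1-k-\alpha}{\alpha}\|S_rx-\widetilde Tx\|^2\\&\le\|x-p\|^2-\nu\|x-\widetilde Tx\|^2.\end{aligned}$$
The first inequality shows that $\operatorname{Fix}(\widetilde T)=\Omega\cap\operatorname{Fix}(T)$. Together with the demiclosedness of $S_r$ and $T$, it also shows that $\widetilde T$ is demiclosed. The second says that $\widetilde T$ is $(-\nu)$-demicontractive. Apply Corollary 3.6 to $\widetilde T$ with relaxation parameter $1$. ∎
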